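\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\nn}{{\sim}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\sub}{\mathrm{sub}}
\newcommand{\EXP}{\mathrm{EXPTIME}}
\newcommand{\Ppoly}{\mathrm{P/poly}}
\newcommand{\Hil}{\mathsf{H}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\Nat}{\mathbb{N}}

\title{Small One-pass Refutations for PDL without New Tests\\ Exist iff $\EXP\subseteq\Ppoly$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-pass tableaux for propositional dynamic logic (PDL) are trees whose only loops lead to ancestors. We ask whether cuts can reduce them from double- to single-exponential size while every node keeps polynomial size, with shared subformulae counted once. For a focus calculus whose cuts may introduce new eventualities but no new tests, we prove that all unsatisfiable formulae have such refutations iff $\EXP\subseteq\Ppoly$, whether or not refuted nodes are cached. The same inclusion holds iff all test-free validities have test-free Hilbert proofs with lines of polynomial size. With tests, such Hilbert proofs always exist. The main tool extracts a Boolean circuit whose size is polynomial in the size of the nodes and in the \emph{logarithm} of their number. It also gives unconditional double-exponential lower bounds for analytic cuts, and for test-free nodes of polynomial size and bounded depth.
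\end{abstract}

\section{Introduction}

Propositional dynamic logic (PDL) has a modality for each regular program with tests, and its satisfiability problem is EXPTIME-complete~\cite{FL,Pratt80}. A \emph{one-pass} tableau explores its branches independently and allows loops only to ancestors. Such trees suit depth-first search and can be read as cyclic sequent proofs. They also underlie the proof of Craig interpolation for PDL~\cite{Bor}. But they can have double-exponential size, and we want to know whether better rules could avoid this.

Baader~\cite{Baader} gave a one-pass method for what is essentially test-free PDL, and Schwendimann~\cite{Sch} gave one for linear temporal logic. Abate, Gor\'e and Widmann~\cite{AGW} treated full PDL, obtained a double-exponential upper bound, and asked whether caching could make their procedure optimal. Gor\'e and Widmann~\cite{GW} later gave an optimal on-the-fly procedure, but it builds a graph with cross-branch edges. This leaves open what trees can achieve with cuts, which may guess invariants, and with the reuse of refuted nodes.

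Hrube\v{s}~\cite{Hrubes} and Je\v{r}\'abek~\cite{Jerabek} proved single-exponential lower bounds for modal Hilbert systems. Their arguments are variants of feasible interpolation~\cite{Krajicek}, which turns a proof into a circuit of comparable size and so cannot give double-exponential bounds. In classical logic, Razborov~\cite{Razborov} proved a double-exponential bound for narrow tree-like resolution, and de~Rezende et al.~\cite{dR} proved superpolynomial bounds for tree-like Frege refutations whose lines are shorter than the input. Our main theorem allows nodes of any polynomial size.

Fearnley, Peled and Schewe~\cite{FPS} proved the closest equivalence that we know: all realisable CTL specifications have small and fast implementations iff $\EXP\subseteq\Ppoly$. Their result concerns models, and an implementation is already a computing device. A refutation of exponential size is not, and its formulae can refer to arbitrarily distant worlds.

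Here we prove the following, counting shared subformulae once throughout.
\begin{description}
\item[\rm Equivalence:] Consider one-pass refutations whose cuts introduce no new tests, and whose loops pass a modal step unless they follow an eventuality of the input. Every unsatisfiable formula has such a refutation with single-exponentially many nodes, each of polynomial size, iff $\EXP\subseteq\Ppoly$. The inclusion would collapse EXPTIME to the second level of the polynomial hierarchy~\cite{KL}.
\item[\rm Caching:] The equivalence is unchanged if completely refuted nodes may be reused anywhere.
\item[\rm Hilbert proofs:] Every valid test-free formula has a test-free proof from Segerberg's axioms with lines of polynomial size iff $\EXP\subseteq\Ppoly$. If new tests are allowed, lines of polynomial size always suffice.
\item[\rm Unconditional bounds:] There are formulae of size $O(n)$ whose one-pass refutations with analytic cuts and caching need $2^{2^{\Omega(n)}}$ nodes. The procedure of~\cite{AGW} needs as many under every strategy. For test-free nodes of polynomial size and bounded depth the bound is $2^{2^{n^{\Omega(1)}}}$.
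\item[\rm Calculi without loops:] No finite set of schematic rules that preserve truth in a model is analytically complete for test-free PDL.
\end{description}

\section{Syntax, Semantics and Refutations}

We use the standard syntax and Kripke semantics of PDL~\cite{HKT}. All formulae are in negation normal form, $\nn\varphi$ is the negation normal form of $\neg\varphi$, and $\varphi\to\psi$ abbreviates $\nn\varphi\lor\psi$. Table~\ref{tab} gives the usual decompositions, in the notation of~\cite{AGW}. The \emph{reducts} of a diamond formula are its components $\ba_1$, $\bb_1$ and $\bb_2$, and the reduct of $\dia{a}\varphi$ is $\varphi$.

\begin{table}[ht]
\centering
\caption{Conjunctive ($\ba$) and disjunctive ($\bb$) formulae}\label{tab}
\smallskip
$\begin{array}{|c|c|c|c|c|c|c|}\hline
\ba&\varphi\land\psi&[\alpha\cup\beta]\varphi&[\alpha^*]\varphi&\dia{\psi?}\varphi&\dia{\alpha;\beta}\varphi&[\alpha;\beta]\varphi\\\hline
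\ba_1&\varphi&[\alpha]\varphi&\varphi&\varphi&\dia\alpha\dia\beta\varphi&[\alpha][\beta]\varphi\\\hline
\ba_2&\psi&[\beta]\varphi&[\alpha][\alpha^*]\varphi&\psi&&\\\hline
\end{array}$

\smallskip
$\begin{array}{|c|c|c|c|c|}\hline
\bb&\varphi\lor\psi&\dia{\alpha\cup\beta}\varphi&\dia{\alpha^*}\varphi&[\psi?]\varphi\\\hline
\bb_1&\varphi&\dia\alpha\varphi&\varphi&\varphi\\\hline
\bb_2&\psi&\dia\beta\varphi&\dia\alpha\dia{\alpha^*}\varphi&\nn\psi\\\hline
\end{array}$
\end{table}

\begin{definition}
The \emph{size} $|\varphi|$ is the number of distinct subformulae of $\varphi$, plus the length of $\alpha$ for each distinct subformula $\dia\alpha\chi$ or $[\alpha]\chi$. A test counts as one symbol of $\alpha$, and its formula counts as a subformula. The \emph{depth} of a test-free formula is its nesting depth, where each modality, each block of conjunctions and each block of disjunctions counts once. The \emph{closure} $\cl(\varphi)$ is the least set that contains $\varphi$ and is closed under subformulae, $\nn$ and the components in Table~\ref{tab}. It has $O(|\varphi|)$ members. A formula is \emph{basic} if its only programs are $a$ and $a^*$, for one fixed atomic program $a$.
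\end{definition}

Our calculus uses a focus to recognise valid loops, following Lange and Stirling~\cite{LS}.

\begin{definition}\label{def:tab}
A \emph{one-pass refutation} of $\phi$ is a finite tree with root $\{\phi\}$. Each node is a finite set of formulae, in which at most one diamond formula is \emph{in focus}. One of the following rules is applied at each node.
\begin{description}
\item[$(id)$] The node is a leaf containing some $\chi$ and $\nn\chi$.
\item[$(\ba),(\bb)$] One child adds $\ba_1,\ba_2$ for a principal formula $\ba$ of the node, or two children add $\bb_1$ and $\bb_2$ respectively for a principal formula $\bb$.
\item[$(cut)$] Two children add $\chi$ and $\nn\chi$ respectively, for any formula $\chi$.
\item[$(weak)$] The child omits some formulae.
\item[$(\dia{})$] For a principal formula $\dia a\chi$, the child consists of $\chi$ and all $\psi$ with $[a]\psi$ in the node.
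\item[$(focus)$] The child chooses its focus afresh.
\item[$(loop)$] The node is a leaf with the same set and focus as a proper ancestor. Between them the focus is never interrupted and is principal at least once. If $(\dia{})$ is not used between them, the formula in focus belongs to $\cl(\phi)$.
\end{description}
If the formula in focus is principal, the focus passes to its reduct, provided that this is a diamond formula. If it is not principal, it keeps the focus, unless it is deleted or the rule is $(\dia{})$ or $(focus)$. In all other cases the focus is \emph{interrupted}.

A refutation \emph{with caching} is a sequence of such trees with arbitrary roots, the last having root $\{\phi\}$. A leaf may now also be closed because it contains the root of an earlier tree. The \emph{width} of a refutation is the largest size of the conjunction of a node. It has \emph{no new tests} if all its tests occur in $\phi$, and it is \emph{analytic} if all its formulae lie in $\cl(\phi)$.
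\end{definition}

\begin{definition}
The axioms of Segerberg's system $\Hil$ are the instances of propositional tautologies, the equivalences of Table~\ref{tab}, and
\[
[\alpha](\varphi\to\psi)\to([\alpha]\varphi\to[\alpha]\psi),\qquad
\psi\land[\alpha^*](\psi\to[\alpha]\psi)\to[\alpha^*]\psi .
\]
Its rules are modus ponens and necessitation. The \emph{width} of a proof is the largest size of a line.
\end{definition}
The system is complete, and test-free validities have test-free proofs~\cite{KP}.

We prove the lower bounds for a more liberal notion of refutation. Its steps need only be correct in a class of nonstandard models (compare~\cite{Parikh}). Write $L(\alpha)$ for the regular language of a test-free program $\alpha$, and $\varepsilon$ for the empty word.

\begin{definition}
A \emph{weak model} $(W,\rho,V)$ has worlds $W$, a valuation $V$, and a relation $\rho(K)$ on $W$ for each regular language $K$ over the atomic programs. We require that $\rho(\emptyset)$ is empty, $\rho(\{\varepsilon\})$ is the identity, and $\rho$ maps union to union and concatenation to composition. Test-free formulae are evaluated by interpreting $\alpha$ as $\rho(L(\alpha))$.
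\end{definition}
Every ordinary model is a weak model. All test-free axioms of $\Hil$ other than induction hold in weak models.

\begin{definition}
A \emph{refutation graph} for a test-free $\phi$ is a finite directed graph of out-degree at most two. Each node $v$ is labelled with a test-free formula $\gamma_v$ and each edge with a regular language, so that:
\begin{description}
\item[\rm G1:] Every $\gamma_v$ is unsatisfiable in ordinary models, and some $\gamma_v$ follows from $\phi$ in all weak models.
\item[\rm G2:] If $\gamma_v$ holds at a world $w$ of a weak model, then there are an edge from $v$ to some $u$, with label $K$, and a pair $(w,w')\in\rho(K)$ such that $\gamma_u$ holds at $w'$.
\item[\rm G3:] Every cycle has an edge whose label does not contain $\varepsilon$.
\end{description}
Its \emph{width} is $\max_v|\gamma_v|$. Its \emph{rank} is its cycle rank~\cite{Eggan}, defined as follows. An acyclic graph has rank $0$. A strongly connected graph $H$ with a cycle has rank $1+\min_u\mathrm{rank}(H-u)$. Any other graph has the largest rank of its strongly connected components.
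\end{definition}
The rank of a subgraph is at most the rank of the graph.

\begin{proposition}\label{prop:graph}
\begin{enumerate}
\item[(a)] Every node of a one-pass refutation with caching is unsatisfiable.
\item[(b)] A test-free one-pass refutation with caching of a basic formula, with $N$ nodes, gives a refutation graph of rank at most $\log_2N+1$. Its labels are the conjunctions of the nodes.
\item[(c)] A test-free $\Hil$-proof of $\nn\phi$ gives a refutation graph for $\phi$ of rank at most $1$. Its labels are the negations of the lines.
\end{enumerate}
\end{proposition}

\section{An Overview of the Argument}

We start with disjoint sets $S_A,S_B\subseteq\{0,1\}^n$ and describe a process with two registers. At any time the process may discard its older value and load a new one, which must belong to $S_A$. It may exit only if a register holds a member of $S_B$. Our formula says that it eventually exits, and is therefore unsatisfiable. We show that every refutation graph for it must contain a way of telling $S_A$ from $S_B$.

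The first obstacle is that a cut formula can inspect the whole future. We therefore put no constraint on the process after it exits, so that an exit may lead to a \emph{hub} which sees all possible worlds. Before such an exit, every test-free modality of unbounded range has a constant truth value. Gattinger~\cite{Gattinger} uses a similar hub to refute interpolation for test-free PDL. What remains of a formula is a small circuit that reads a short stretch of the run. If loads are far apart, one value stays in the registers throughout this stretch without being checked. For an unsatisfiable formula, the circuit must reject whenever that value lies in $S_B$.

The second obstacle is that a refutation supplies exponentially many such circuits. Suppose that each accepts only a small fraction of $S_A$. We then walk through the refutation graph, keeping the current label true in a weak model where the exit lies infinitely far ahead. By changing the values loaded in the distant future, we can keep any $r$ chosen labels false from some time on. This shows that the rank exceeds $r$. But a tree with $N$ nodes and ancestor loops has rank at most $\log_2N+1$. Gruber and Holzer~\cite{GH} use a similar logarithmic bound to prove that regular expressions are large. Hence some circuit accepts a large fraction of $S_A$, and repeating the argument covers $S_A$ with few circuits.

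For the converse, small circuits describe every stage of Pratt's elimination procedure~\cite{Pratt79}, and we use them as cut formulae.

\section{Circuits from One-pass Refutations}

\subsection{The Formulae}

Let $A$ and $B$ be basic formulae and let $z_1,\dots,z_n$ be atoms, with $n\ge1$. Let $S_A$ be the set of $x\in\{0,1\}^n$ such that $A$ is satisfiable at a world where $z=x$, and define $S_B$ likewise. We assume $S_A\cap S_B=\emptyset$.

We use fresh atoms $p_i,q_i$ (the old and the new register), $c$ (load), $o$ (origin), $e$ (evidence) and $h$ (hub). Put $m:=\neg e\land\neg h$. Let $\Theta$ be the conjunction of the following \emph{clauses}, for $1\le i\le n$ and both signs, where the two signs in a clause agree:
\[
\begin{array}{ll}
\mathrm{C1:}& e\to\neg h\land[a]e\\
\mathrm{C2:}& m\land\pm p_i\to[a](m\land\neg c\to\pm p_i),\qquad m\land\pm q_i\to[a](m\land\neg c\to\pm q_i)\\
\mathrm{C3:}& m\land\pm q_i\to[a](m\land c\to\pm p_i)\\
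\mathrm{C4:}& m\land o\land\pm q_i\to\pm p_i\\
\mathrm{C5:}& m\land c\land\pm q_i\to[a](e\to\pm z_i),\qquad m\land\neg c\land\pm p_i\to[a](e\to\pm z_i)\\
\mathrm{C6:}& m\land c\to\dia a(e\land A)\\
\mathrm{C7:}& m\land\dia ah\to\dia a(e\land B).
\end{array}
\]
Define the basic formula
\[
\phi_{A,B}:=m\land o\land c\land[a^*]\Theta\land\dia{a^*}h .
\]

\begin{proposition}\label{prop:unsat}
$\phi_{A,B}$ is unsatisfiable and has size $O(n+|A|+|B|)$.
\end{proposition}
\begin{proof}
In a model, take a shortest path to an $h$-world. By C1, all earlier worlds on it satisfy $m$. At the first, $p$ and $q$ lie in $S_A$ by C4--C6. This persists by C2, C3, C5 and C6. At the last $m$-world, C5 and C7 put $p$ or $q$ in $S_B$, a contradiction. The size bound is immediate.
\end{proof}

\subsection{Extraction and Equivalence}

Circuits have literals as inputs and gates $\land,\lor$ of unbounded fan-in. The proofs omitted from the main text are in the appendix.

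\begin{theorem}\label{thm:extract}
Suppose that $\phi_{A,B}$ has a refutation graph of width at most $s$ and rank at most $r$. Then a disjunction of at most $196\,ns^2(r+3)^2$ circuits accepts all of $S_A$ and rejects all of $S_B$. Each circuit has $O(s^2)$ gates, and its depth is at most the largest depth of a label.
\end{theorem}
Thus a test-free one-pass refutation of $\phi_{A,B}$ with $N$ nodes and width $s$ yields a separating circuit with $O(ns^4\log^2N)$ gates.

\begin{theorem}\label{thm:main}
The following are equivalent.
\begin{enumerate}
\item[(i)] $\EXP\subseteq\Ppoly$.
\item[(ii)] Every unsatisfiable PDL-formula $\phi$ has a one-pass refutation with no new tests, width $|\phi|^{O(1)}$ and $2^{|\phi|^{O(1)}}$ nodes.
\item[(iii)] Statement (ii) holds for refutations with caching.
\item[(iv)] Every valid test-free $\varphi$ has a test-free $\Hil$-proof of width $|\varphi|^{O(1)}$.
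\item[(v)] Every unsatisfiable basic $\phi$ has a refutation graph of width and rank $|\phi|^{O(1)}$.
\end{enumerate}
\end{theorem}

If the proofs in (iv) may use tests, no assumption is needed.

\begin{theorem}\label{thm:tests}
Every valid PDL-formula $\varphi$ has an $\Hil$-proof of width $|\varphi|^{O(1)}$, possibly with new tests.
\end{theorem}

\subsection{A Fully Worked Example}

Let $P_n$ be $\neg g_0\land\bigwedge_{i=1}^n(g_i\leftrightarrow g_{i-1}\oplus z_i)$, written in conjunctive normal form. Put $A:=P_n\land\neg g_n$ and $B:=P_n\land g_n$, so that $S_A$ and $S_B$ are the vectors of even and odd weight. The formula $\phi_n:=\phi_{A,B}$ has size $O(n)$ and constant depth.

Let $\mathrm{Even}$ be a parity circuit of linear size, and put
\[
\gamma:=m\land\mathrm{Even}(p)\land\mathrm{Even}(q)\land[a^*]\Theta\land\dia{a^*}h,\qquad
\gamma':=e\land[a^*]\Theta\land\dia{a^*}h .
\]
The reasoning of Proposition~\ref{prop:unsat} shows that both are unsatisfiable. It also shows that in weak models $\phi_n$ implies $\gamma$, that $\gamma$ implies $\dia a\gamma\lor\dia a\gamma'$, and that $\gamma'$ implies $\dia a\gamma'$. So $\phi_n$ has a refutation graph with two nodes, rank $1$ and width $O(n)$. Refutations whose nodes cannot express parity are far larger.

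\begin{theorem}\label{thm:parity}
\begin{enumerate}
\item[(a)] Every analytic one-pass refutation of $\phi_n$ with caching has $2^{2^{\Omega(n)}}$ nodes. So does every expanded tableau for $\phi_n$ in the calculus of~\cite{AGW}.
\item[(b)] Fix $d$. A refutation graph for $\phi_n$ with width $s$, rank $r$ and labels of depth at most $d$ satisfies $s(r+3)\ge2^{\Omega(n^{1/d})}$. In particular, test-free one-pass refutations with caching, polynomial width and nodes of depth at most $d$ have $2^{2^{\Omega(n^{1/d})}}$ nodes.
\end{enumerate}
\end{theorem}

Analytic calculi without loops for fix-point logics have used an omega rule truncated at a bound that depends on the conclusion~\cite{JKS}, or annotated sequents~\cite{BL}. The example shows why ordinary rules do not suffice.

A \emph{schematic calculus} is a finite set of test-free rules $\theta_1,\dots,\theta_k/\theta$, with $k\ge0$, such that $\theta$ holds throughout every model in which all $\theta_i$ hold throughout. An \emph{analytic derivation} of $\nn\phi$ is a finite derivation from instances of these rules. An instance replaces atoms by conjunctions or disjunctions of subsets of $\cl(\phi)$, and atomic programs by programs of $\phi$. Formulae that are equivalent in weak models are identified. This covers sequent rules whose contexts are copied or boxed. It does not cover rules that are merely admissible.

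\begin{corollary}\label{cor:schematic}
In any fixed schematic calculus, the valid formula $\nn\phi_n$ has no analytic derivation once $n$ is large enough.
\end{corollary}
\begin{proof}
For each rule fix a test-free $\Hil$-proof of $[\Omega]\bigwedge_i\theta_i\to\theta$, where $\Omega$ is the star of the union of its atomic programs. Substitute into these proofs. This turns an analytic derivation into a test-free $\Hil$-proof of width $O(n)$ and constant depth, with extra steps between weakly equivalent lines. Apply the construction of Proposition~\ref{prop:graph}(c), with an $\{\varepsilon\}$-edge for each extra step. The resulting graph has rank at most $1$, contrary to Theorem~\ref{thm:parity}(b).
\end{proof}

\section{Conclusion and Further Work}

For one-pass refutations without new tests, achieving single-exponential size with nodes of polynomial size is equivalent to $\EXP\subseteq\Ppoly$. The lower bounds apply to the running time of any procedure whose runs contain such refutations. They do not apply when nodes that are still waiting on a loop are shared between branches, as in~\cite{GW}, since the rank can then be exponential.

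Our lower bound uses test-freeness to make the hub effective, and Theorem~\ref{thm:tests} shows that tests have real power in Hilbert proofs. Those proofs reuse their lines heavily. We do not know whether new tests alone, without caching, give one-pass refutations of polynomial width and single-exponential size.

\appendix
\section{Appendix: Soundness, Extraction and Upper Bounds}

\subsection*{Soundness and Rank}

\begin{proof}[Proof of Proposition~\ref{prop:graph}]
Direct the tree edges downwards. Add an edge from each $(loop)$-leaf to its ancestor, and from each leaf closed by caching to the earlier root. Every cycle lies within one tree. Within a tree, the subtree below a node can be entered only by the edge from its parent. This has three consequences. Every tree edge on a cycle lies between some $(loop)$-leaf and its ancestor. Every cycle contains the whole path from its highest node to a leaf that loops to this node. Every strongly connected set of nodes is connected in the tree.

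(a) Suppose that some node is true at a world of a model. A true diamond formula has a finite chain of true reducts that ends in a non-diamond formula and moves to a successor world exactly at the steps for atomic programs. Call the least length of such a chain its \emph{distance}. Follow the edges from the given node, keeping the current node true, and follow a shortest chain whenever the focus is principal. We never reach an $(id)$-leaf, so the walk is infinite. From some point on it uses only edges on cycles, so the focus is never again interrupted and is principal infinitely often. Its distance then never increases and decreases infinitely often, which is impossible.

(b) Label each edge of a $(\dia{})$-rule with the singleton of its atomic program, and all other edges with $\{\varepsilon\}$. Then G1 follows from (a), and G2 holds for each rule. A basic formula $\dia{a^*}\chi$ reduces only to its proper subformula $\chi$ or to $\dia a\dia{a^*}\chi$. So a focus in $\cl(\phi)$ cannot return to itself without $(\dia{})$. Hence every loop uses $(\dia{})$, which gives G3.

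A strongly connected set $H$ is a subtree, so it has a node whose removal leaves subtrees with at most $|H|/2$ nodes each. Every remaining strongly connected set lies in one of them. The rank bound follows by induction.

(c) Take a node labelled $\nn\theta$ for each line $\theta$. A conclusion of modus ponens has $\{\varepsilon\}$-edges to its premises. A conclusion $[\alpha]\theta$ of necessitation has an $L(\alpha)$-edge to its premise. Axioms other than induction need no edges. The negation of an induction axiom is
\[
\gamma=\psi\land[\alpha^*](\psi\to[\alpha]\psi)\land\dia{\alpha^*}\nn\psi .
\]
Give it a self-loop labelled $K=L(\alpha)\setminus\{\varepsilon\}$. Suppose $\gamma$ holds at a world of a weak model. As $L(\alpha^*)=\{\varepsilon\}\cup KL(\alpha^*)$, some $K$-successor satisfies $\dia{\alpha^*}\nn\psi$. It also satisfies the other two conjuncts, because $K\subseteq L(\alpha)$ and $KL(\alpha^*)\subseteq L(\alpha^*)$. So G2 holds, and these self-loops are the only cycles.
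\end{proof}

\subsection*{Extraction}

Fix a refutation graph as in Theorem~\ref{thm:extract}. In this part all formulae are test-free, and all atomic programs other than $a$ are interpreted as empty. Put $\|K\|:=\{k\mid a^k\in K\}$ and $\|\alpha\|:=\|L(\alpha)\|$. Call $\alpha$ \emph{unbounded} if $\|\alpha\|$ is infinite, and \emph{bounded} otherwise. The language $L(\alpha)$ has a nondeterministic automaton with at most one more state than $\alpha$ has symbols. So if $\alpha$ is bounded, then by pumping no member of $\|\alpha\|$ exceeds the length of $\alpha$.

Let $\sub(v)$ consist of the subformulae of $\gamma_v$ and their negations. It has at most $2s$ members, each of size at most $s$. Boxes are dual to diamonds in all the inductions below, and we omit their cases.

Call a formula \emph{possible} if it holds somewhere in an ordinary model in which $\Theta$ holds everywhere, and \emph{impossible} otherwise. Every $\gamma_v$ is impossible. Take the disjoint union of one witnessing model for each possible formula. Add a \emph{hub}, at which only $h$ is true, with an edge to every world including itself. Call the result $U$. Then $\Theta$ holds throughout $U$, and a formula is possible iff it holds somewhere in $U$.

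For $x\in S_A$ the formula $e\land A\land(z=x)$ is possible: take a model of $A\land(z=x)$ and make $e$ true and $h$ false everywhere. Fix a world $w_x\in U$ that satisfies it. For $x\in S_B$ choose $w_x$ in the same way, using $B$.

A \emph{chain} is a finite or infinite path of new worlds, with some further edges from these worlds into $U$. We define \emph{generic truth} for a chain together with $U$. In $U$ it is ordinary truth. At worlds of the chain it follows the usual recursion, except for unbounded $\alpha$. For these, $\dia\alpha\chi$ is generically true iff $\chi$ is possible, and dually for boxes.

Let $0\le i\le s$, let $x,x'\in S_A$ and let $y\in\{0,1\}^n$. The \emph{window} $W(i,x,y,x')$ is the following chain with worlds $0,\dots,s$. The registers $(p,q)$ hold $(x,y)$ before world $i$ and $(y,x')$ from world $i$ on. World $i$ satisfies $c$ and has an edge to $w_{x'}$. No other atoms are true, and there are no other edges into $U$.

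The generic value of a formula $\chi$ at a world depends only on that world and the next $|\chi|$ worlds of the chain, with their edges into $U$. Indeed, only bounded programs move along the chain, and the lengths of nested programs add up to at most $|\chi|$.

Take a node $v$, an impossible $\chi\in\sub(v)$, and $i,x,x'$ as above. The corresponding \emph{window function} maps $y$ to the generic value of $\chi$ at world $0$ of $W(i,x,y,x')$.

\begin{lemma}\label{lem:window}
Every window function rejects $S_B$. It has a circuit with $O(s^2)$ gates and depth at most that of $\chi$.
\end{lemma}
\begin{proof}
Use one gate for each subformula and each world of the window at which its value is needed. Literals become constants or literals in $y$. Values in $U$ and unbounded modalities become constants. A bounded diamond becomes a disjunction of gates and constants. Merging adjacent gates of the same kind gives the stated depth.

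Now let $y\in S_B$. Append a world $s+1$ with $(p,q)=(y,x')$, no other true atoms, and edges to $w_y$ and to the hub. View the result, together with $U$, as an ordinary model. The registers obey C2 and C3, and C4 is vacuous. The only edges from the chain to $e$-worlds leave worlds $i$ and $s+1$, and they satisfy C5 and C6. The only world of the chain with an $h$-successor is $s+1$, where $w_y$ gives C7. So $\Theta$ holds everywhere.

From each world of the chain, every world of $U$ is reachable by paths of all sufficiently large lengths. For unbounded $\alpha$, it follows that $\dia\alpha\psi$ is true on the chain iff $\psi$ is possible. By induction, truth and generic truth coincide in this model. As $\chi$ is impossible, it is generically false at world $0$.
\end{proof}

Put $\eta:=1/(7(r+3))$ and $\mu:=\eta^2/(4s^2)$.

\begin{lemma}\label{lem:dense}
For every nonempty $X\subseteq S_A$, some window function accepts more than $\mu|X|$ members of $X$.
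\end{lemma}
\begin{proof}
Suppose not. All probabilities below refer to independent uniform choices from $X$.

\medskip\noindent\textbf{Step 1: exceptional triples.}
Let $Z^0_v$ be the set of $(x,y,x')\in X^3$ such that some impossible $\chi\in\sub(v)$ is generically true at world $0$ of $W(i,x,y,x')$ for some $i$. There are at most $2s(s+1)\le4s^2$ pairs $(\chi,i)$. Hence $\Pr_y[(x,y,x')\in Z^0_v]\le\eta^2$ for all $x,x'$.

Call $(x,y)$ \emph{stuck} if $\Pr_{x'}[(x,y,x')\in Z^0_v]>\eta$. By Markov's inequality, for each $x$ at most an $\eta$-fraction of the $y$ make $(x,y)$ stuck. Let $Z_v$ consist of $Z^0_v$ and all triples that begin with a stuck pair. Then:
\begin{description}
\item[\rm Z1:] $\Pr_y[(x,y,x')\in Z_v]\le2\eta$ for all $x,x'\in X$.
\item[\rm Z2:] If $(x,y,x')\notin Z_v$ for one $x'$, then $\Pr_{x''}[(x,y,x'')\in Z_v]\le\eta$.
\end{description}

\noindent\textbf{Step 2: weak models.}
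Put $D:=s+1$. A \emph{schedule} is a sequence $\sigma=x_0x_1x_2\dots$ in $X$ with $x_0=x_1$. It defines a chain on $\Nat$ as follows. The worlds $jD,\dots,jD+D-1$ have $(p,q)=(x_j,x_{j+1})$. World $jD$ satisfies $c$ and has an edge to $w_{x_{j+1}}$. World $0$ satisfies $o$, and no other atoms are true. Let $R$ be the edge relation of the chain and $U$ together, let $E:=\Nat\times U$, and put
\[
\rho(K):=\bigcup_{k\in\|K\|}R^k\ \cup\ \begin{cases}E&\text{if $\|K\|$ is infinite,}\\ \emptyset&\text{otherwise.}\end{cases}
\]
No edge leaves $U$, every world of $\Nat$ has a successor in $\Nat$, and the hub precedes all of $U$. Hence $RE=ER=E$ and $EE=\emptyset$. Moreover, $\|KK'\|=\|K\|+\|K'\|$ is infinite iff one summand is infinite and the other is nonempty. Thus $\rho$ preserves concatenation. The other requirements are immediate, so we have a weak model $M_\sigma$.

Truth in $U$ is unchanged, and C1--C7 hold on $\Nat$ by construction. The formula $\dia{a^*}h$ holds on $\Nat$ because of $E$. So $\phi_{A,B}$ holds at world $0$.

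For $j\ge1$ put $\tau_j:=(x_{j-1},x_j,x_{j+1})$. For $t\ge1$ and $j=\lceil t/D\rceil$, the worlds $t,\dots,t+s$ form the window $W(jD-t,\tau_j)$. For $J\ge1$, say that $\sigma$ \emph{avoids $v$ from $J$} if $\tau_j\notin Z_v$ for all $j\ge J$. It \emph{eventually avoids} $v$ if this holds for some $J$.

\medskip\noindent\textbf{Claim 1.} \emph{If $\sigma$ avoids $v$ from $J$, then truth in $M_\sigma$ and generic truth agree on $\sub(v)$ at all $t>(J-1)D$. All impossible members of $\sub(v)$ are false there.}

Impossible members are generically false at these worlds by the definition of $Z^0_v$. We prove the agreement by induction on the formula, for all such $t$ at once. The only case that is not immediate is $\dia\alpha\psi$ with $\alpha$ unbounded. If $\psi$ is possible, $E$ makes the formula true. Otherwise $\psi$ is false in $U$, and by induction it is false at all $t'\ge t$. So the formula is false.

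\medskip\noindent\textbf{Claim 2.} \emph{If $\sigma$ and $\sigma'$ agree on $x_0,\dots,x_{J+1}$ and both avoid $v$ from $J$, then $M_\sigma$ and $M_{\sigma'}$ agree on $\sub(v)$ at all $t\le JD$.}

For $(J-1)D<t\le JD$ this follows from Claim~1, because $\tau_J$ is common to both schedules. For $t\le(J-1)D$ use induction on the formula. The two chains agree up to world $JD$, and a bounded program started at $t$ does not pass that world. Now let $\alpha$ be unbounded. If $\psi$ is possible, $\dia\alpha\psi$ is true in both models. If not, then in both models $\psi$ can hold only at worlds $t'\le(J-1)D$ of the chain, by Claim~1, and the induction hypothesis applies.

\medskip\noindent\textbf{Step 3: walking through the graph.}
A \emph{position} is a triple $(v,\sigma,t)$ such that $\gamma_v$ holds at $t\in\Nat$ in $M_\sigma$ and $\sigma$ eventually avoids $v$. A \emph{promise} is a set $P$ of at most $r$ nodes, with a number $J_u\ge1$ for each $u\in P$. A schedule \emph{keeps} the promise if it avoids each $u\in P$ from $J_u$.

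\medskip\noindent\textbf{Claim 3.} \emph{Let $(v,\sigma,t)$ be a position whose schedule keeps a promise, and let $Q$ be a set of at most two nodes. There is a position $(v,\sigma',t)$ whose schedule keeps the promise and eventually avoids every node of $Q$.}

Choose $J$ at least $t/D$ and at least every $J_u$, such that $\sigma$ avoids $v$ from $J$. For random $y,y'$ put
\[
\sigma':=x_0\dots x_{J+1}\,y\,y'\,y\,y'\dots
\]
The triples $\tau_j$ with $j\le J$ are unchanged. The next one is $(x_J,x_{J+1},y)$. For each $u\in P\cup\{v\}$ it lies in $Z_u$ with probability at most $\eta$, by Z2 applied to the old $\tau_{J+1}$. Each later triple is $(x_{J+1},y,y')$, $(y,y',y)$ or $(y',y,y')$. In each of these the middle entry is independent of the other two. By Z1, each lies in $Z_u$ with probability at most $2\eta$, for every $u\in P\cup Q\cup\{v\}$. As
\[
(r+1)\eta+6(r+3)\eta<1,
\]
some choice of $y,y'$ avoids all these events. Claim~2 shows that $\gamma_v$ is still true at $t$. This proves Claim~3.

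\medskip
Given a position, apply Claim~3 with $Q$ the successors of $v$, and then apply G2 in $M_{\sigma'}$. We obtain an edge with label $K$ to a node $u$, and a $\rho(K)$-successor of $t$ where $\gamma_u$ holds. That world is not in $U$, because $\gamma_u$ is impossible. So it is $t+k$ for some $k\in\|K\|$, and $(u,\sigma',t+k)$ is a position. Repeating this gives an infinite \emph{walk} of positions that all keep the promise. Its times never decrease, and they tend to infinity by G3.

A first position exists. By G1, some $\gamma_v$ holds at world $0$ of every $M_\sigma$. By Z1, a schedule $x\,x\,y\,y'\,y\,y'\dots$ eventually avoids $v$ with probability at least $1-4\eta>0$.

\medskip\noindent\textbf{Step 4: the rank.}
For a set $P$ of at most $r$ nodes, call $v$ \emph{$P$-live} if there is a position $(v,\sigma,t)$ with $t\ge1$ such that $\sigma$ avoids every $u\in P$ from $\lceil t/D\rceil$. A $P$-live node is also live for every subset of $P$. We have three further facts.
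\begin{enumerate}
\item No $u\in P$ is $P$-live, since Claim~1 would make $\gamma_u$ false at $t$.
\item Some node is $\emptyset$-live, and every $P$-live node has a $P$-live successor. Both follow from the walks of Step~3.
\item If $v$ is $P$-live, $|P|<r$ and $u$ is any node, then a path of $P$-live nodes leads from $v$ to a $(P\cup\{u\})$-live node. To see this, use Claim~3 to make the schedule avoid $u$ from some $J_u$. Add this to the promise, and walk until the time exceeds $J_uD$.
\end{enumerate}
We construct sets $P_i$ and $H_i$ for $0\le i\le r$. Here $|P_i|=i$, and $H_i$ is a strongly connected component of the subgraph of $P_i$-live nodes with no edge to any other $P_i$-live node. By~(2), such a component contains a cycle, and one exists for $P_0=\emptyset$.

Given $H_i$ with $i<r$, choose $u\in H_i$ such that $\mathrm{rank}(H_i-u)=\mathrm{rank}(H_i)-1$, and put $P_{i+1}:=P_i\cup\{u\}$. By~(3), $H_i$ contains a $P_{i+1}$-live node. Every path of $P_{i+1}$-live nodes from there stays in $H_i$, and by~(1) it misses $u$. So we can choose $H_{i+1}\subseteq H_i-u$.

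The rank drops at each of these $r$ steps, and $H_r$ has rank at least $1$. Hence $H_0$ has rank at least $r+1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extract}]
Apply Lemma~\ref{lem:dense} repeatedly to the part of $S_A$ that is not yet accepted. After $n/\mu=196\,ns^2(r+3)^2$ rounds, at most $2^n(1-\mu)^{n/\mu}<1$ elements remain. By Lemma~\ref{lem:window}, the disjunction of the chosen window functions has the required properties.
\end{proof}

\subsection*{Unconditional Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:parity}]
(a) Let $n\ge2$. Consider a refutation graph whose labels are conjunctions of subsets of $\cl(\phi_n)$, so that $s=O(n)$. We first check that, at world $0$ of a window, the generic value of each member of $\cl(\phi_n)$ depends on at most one bit of $y$. A subformula of a clause mentions $p_i,q_i$ for at most one $i$. The clauses that mention a register are true for every $y$, so conjunctions of clauses are constant. Starred formulae and their unfoldings are constant, and so are the top-level conjunctions of $\phi_n$. All other members are negations of these.

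Thus every window function is a constant, a conjunction of literals or a disjunction of literals. It rejects all vectors of odd weight, so it accepts at most one vector. Lemma~\ref{lem:dense} with $X=S_A$ gives $\mu2^{n-1}<1$, whence $r=\Omega(2^{n/2}/n)$. Proposition~\ref{prop:graph}(b) now gives the bound for analytic refutations.

Next take an expanded tableau of~\cite{AGW} for $\phi_n$. The only starred formulae that it expands are $[a^*]\Theta$ and $\dia{a^*}h$. Neither regenerates within a world, so the provisions for ``at a world'' cycles are never used. Every child of an unsatisfiable $\ba$- or $\bb$-node is therefore unsatisfiable. An unsatisfiable state has a diamond whose successor set is unsatisfiable, since otherwise we could join models of all its successor sets under a new root.

Starting at the root, keep all children of $\ba$- and $\bb$-nodes and one such successor of each state. If that successor is blocked, draw an edge to the blocking ancestor, which has the same formulae. The result is a tree with edges to ancestors, and it is a refutation graph of the kind just considered. The halving argument of Proposition~\ref{prop:graph}(b) applies to it and gives the same bound.

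(b) Theorem~\ref{thm:extract} gives a parity circuit of depth $d+1$ with $O(ns^4(r+3)^2)$ gates. Such a circuit needs $2^{\Omega(n^{1/d})}$ gates~\cite{Hastad}. The last assertion follows from Proposition~\ref{prop:graph}(b).
\end{proof}

\subsection*{Upper Bounds}

Fix an unsatisfiable $\phi$, which may contain tests. An \emph{assignment} is a subset $t$ of $\cl(\phi)$ containing exactly one of $\psi,\nn\psi$ for each $\psi\in\cl(\phi)$. Write $\hat t$ for its conjunction. It is a \emph{type} if it respects the equivalences of Table~\ref{tab}. Let $T_0$ be the set of types. Given $T_j$, define relations on it by
\[
R_j(a):=\{(t,t')\mid\psi\in t'\text{ whenever }[a]\psi\in t\},\qquad R_j(\psi?):=\{(t,t)\mid\psi\in t\},
\]
and extend them to compound programs as usual. Let $T_{j+1}$ consist of those $t\in T_j$ such that for each $\dia\alpha\psi\in t$ there is a $t'\ni\psi$ with $(t,t')\in R_j(\alpha)$. This is Pratt's elimination procedure. It stabilises after at most $|T_0|$ rounds, and every surviving type is satisfiable (\cite{Pratt79}, \cite[Section~8.1]{HKT}). Hence no surviving type contains $\phi$.

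All the $T_j$ and $R_j$ are computable from $\phi$ in exponential time. Suppose $\EXP\subseteq\Ppoly$, and consider a set of assignments computed from them in exponential time using parameters of polynomial length, such as $j$ in binary. Fixing $\phi$ and the parameters gives a circuit of polynomial size for that set. We regard this circuit as a formula built from members of $\cl(\phi)$ by $\land$ and $\lor$.

\begin{lemma}\label{lem:tree}
In Theorem~\ref{thm:main}, (i) implies (ii).
\end{lemma}
\begin{proof}
Let $\Omega:=(a_1\cup\dots\cup a_l)^*$, where $l\ge1$ and the list includes all atomic programs of $\phi$. Let $\chi_j$ be a circuit for $T_j$, and put $G_j:=[\Omega]\chi_j$. The $(\ba)$-rule derives $\chi_j$ and every $[a_i]G_j$ from $G_j$.

To \emph{split} a node means to cut on all members of $\cl(\phi)$ and on all gates of the constantly many circuits currently needed. This creates $2^{|\phi|^{O(1)}}$ branches. Each closes after at most one $(\ba)$- or $(\bb)$-step, unless it carries a type and the correct gate values for that type.

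\emph{Eventualities.} Fix $j$ and $\psi$. For $\xi=\dia{\alpha_1}\dots\dia{\alpha_k}\psi\in\cl(\phi)$, call $(t,\xi)$ \emph{hopeless} if $\xi\in t\in T_j$ and the composition of $R_j(\alpha_1),\dots,R_j(\alpha_k)$ relates $t$ to no type containing $\psi$. This forces $k\ge1$. Let $\iota_\xi$ be a circuit for the set of such $t$. Let $N(\xi)$ be the node $\{G_j,\iota_\xi,\xi\}$ with $\xi$ in focus.

Split $N(\xi)$. Each open branch carries a type $t$ with $(t,\xi)$ hopeless. There are two cases.
\begin{itemize}
\item If $\alpha_1$ is not atomic, apply the rule for $\xi$. A child with reduct $\xi'$ closes unless $\xi'\in t$, and in that case $(t,\xi')$ is hopeless.
\item If $\xi=\dia a\xi'$, derive $[a]G_j$, apply $(\dia{})$, derive $\chi_j$ and split. Each open branch carries a type $t'\in T_j$ with $\xi'\in t'$ and $(t,t')\in R_j(a)$. So $(t',\xi')$ is hopeless.
\end{itemize}
In both cases a further split and a weakening lead to $N(\xi')$ without interrupting the focus. Apply $(loop)$ if $N(\xi')$ has already occurred on the branch, and otherwise continue from it. A branch has at most $|\cl(\phi)|$ such rounds. So $N(\xi)$ has a refutation with $2^{|\phi|^{O(1)}}$ nodes.

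\emph{The main branch.} Starting from $\{\phi\}$, cut on $G_0,G_1,\dots$ in turn. Continue in the positive child each time, and delete the previous $G_j$. Once $T_j$ is stable, derive $\chi_j$ and split. Every branch closes, because no type in $T_j$ contains $\phi$.

The negative child of the cut on $G_{j+1}$ weakens to $\{G_j,\dia\Omega\nn\chi_{j+1}\}$, where $G_{-1}$ is omitted. Put the diamond in focus and unfold it. In the child that postpones it, decompose the union, derive $[a_i]G_j$, apply $(\dia{})$ and weaken. This returns to the same node, so $(loop)$ applies. In the child containing $\nn\chi_{j+1}$, derive $\chi_j$ if $j\ge0$, and split. For $j=-1$ all branches close. Otherwise each open branch carries some $t\in T_j\setminus T_{j+1}$, so $(t,\dia\alpha\psi)$ is hopeless for some $\alpha$ and $\psi$. A split, a weakening and $(focus)$ lead to $N(\dia\alpha\psi)$, below which we place the tree constructed above.

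The whole tree has polynomial width, $2^{|\phi|^{O(1)}}$ nodes and no new tests.
\end{proof}

The next lemma proves Theorem~\ref{thm:tests}. Its proof follows Kozen and Parikh~\cite{KP}, except in the case of iteration.

\begin{lemma}\label{lem:hilbert}
The formula $\nn\phi$ has an $\Hil$-proof of width $|\phi|^{O(1)}$. If $\phi$ is test-free and $\EXP\subseteq\Ppoly$, the proof can be chosen test-free.
\end{lemma}
\begin{proof}
Call a formula \emph{refutable} if its negation has a proof of width at most a suitable fixed polynomial in $|\phi|$. Each step below uses only the last lines of earlier proofs, so widths do not accumulate.

We use the following \emph{case analysis}. Suppose $\hat u$ occurs as a conjunct at a fixed place that lies only under conjunctions and diamonds, and the resulting formula is refutable for every assignment $u$. Then the formula without that conjunct is refutable. Indeed, such a context distributes over disjunction, so we can remove the pairs $\psi,\nn\psi$ one at a time.

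We show by induction on $j$ that $\hat u$ is refutable for every assignment $u\notin T_j$. Case analysis then refutes $\phi$. For $j=0$ the axioms of Table~\ref{tab} suffice. For the step we prove, by induction on the subprograms $\alpha$ of $\phi$:
\[
(\dagger)\qquad\text{if $t,t'\in T_j$ and $(t,t')\notin R_j(\alpha)$, then $\hat t\land\dia\alpha\hat t'$ is refutable.}
\]
This is enough. If $t$ is eliminated because of $\dia\alpha\psi\in t$, then $\hat t\land\dia\alpha(\hat u\land\psi)$ is refutable for every assignment $u$, and so is $\hat t$.

Atomic programs, tests and unions follow directly from the axioms. For $\alpha;\beta$, every assignment $u$ makes one of $\hat u$, $\hat t\land\dia\alpha\hat u$ and $\hat u\land\dia\beta\hat t'$ refutable. So $\hat t\land\dia\alpha(\hat u\land\dia\beta\hat t')$ is refutable, and case analysis applies. For $\alpha^*$ we give two arguments, one for each assertion of the lemma.

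\emph{With small circuits.} Let $\iota$ be a circuit for $\{u\mid(t,u)\in R_j(\alpha^*)\}$. For all assignments $u,u'$, the formula $\hat u\land\iota\land\dia\alpha(\hat u'\land\nn\iota)$ is refutable. This is clear if $\iota$ rejects $u$ or accepts $u'$. Otherwise $u\in T_j$, and either $u'\notin T_j$ or $(u,u')\notin R_j(\alpha)$. Case analysis now proves $\iota\to[\alpha]\iota$, and the induction axiom gives $\iota\to[\alpha^*]\iota$. As $\iota$ accepts $t$ and rejects $t'$, we obtain $(\dagger)$. No test has been introduced.

\emph{With new tests.} We admit the intermediate types one at a time, as in the construction of McNaughton and Yamada~\cite{MY}. List the assignments as $u_0,\dots,u_{M-1}$ in lexicographic order. For $0\le k\le M$ let $\lambda_k$ say that the current assignment is among the first $k$. This is a comparison of binary numbers, so $\lambda_k$ has polynomial size. Put $\pi(\lambda):=(\alpha;\lambda?)^*;\alpha$. The following schemata are valid:
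\begin{gather*}
[\alpha^*]\nn\lambda\land\dia{\pi(\lambda)}\theta\to\dia\alpha\theta,\\
[\alpha^*](\lambda'\to\lambda\lor\kappa)\land\dia{\pi(\lambda')}\theta\to
\dia{\pi(\lambda)}\theta\lor\dia{\pi(\lambda)}\bigl(\kappa\land\dia{\alpha^*}(\kappa\land\dia{\pi(\lambda)}\theta)\bigr),\\
[\alpha^*]\lambda\land\dia{\alpha^*}\theta\to\theta\lor\dia{\pi(\lambda)}\theta .
\end{gather*}
For the second, divide a path at its first and last intermediate $\kappa$-worlds, if it has any. By completeness, each schema has one fixed proof with atoms for $\lambda,\lambda',\kappa,\theta$ and an atomic program for $\alpha$. Substitution gives proofs of polynomial width for the instances that we need.

We show by induction on $k$ that $\hat t\land\dia{\pi(\lambda_k)}\hat t'$ is refutable for all $t,t'\in T_j$ with $(t,t')\notin R_j(\alpha^*)$. For $k=0$, use the first schema and $(\dagger)$ for $\alpha$. For the step, use the second schema with $\lambda=\lambda_k$, $\lambda'=\lambda_{k+1}$, $\kappa=\hat u_k$ and $\theta=\hat t'$. Together with $\hat t$, its first disjunct is refutable by the hypothesis for $k$. So is its second, because $u_k\notin T_j$, or $(t,u_k)\notin R_j(\alpha^*)$, or $(u_k,t')\notin R_j(\alpha^*)$. Finally, $\lambda_M$ is a tautology and $t\ne t'$, so the third schema gives $(\dagger)$.
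\end{proof}

\subsection*{The Equivalence}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:tree} and~\ref{lem:hilbert} show that (i) implies (ii) and (iv). Clearly (ii) implies (iii). By Proposition~\ref{prop:graph}, each of (iii) and (iv) implies (v).

Assume (v), and let $\mathcal L\subseteq\{0,1\}^*$ be in $\EXP$. Both $\mathcal L$ and its complement are accepted by alternating machines that use polynomial space. The Fischer--Ladner reduction (\cite{FL}, \cite[Section~8.2]{HKT}) maps such a machine and an input to a basic formula of polynomial size, which is satisfiable iff the machine accepts. For inputs of length $n$, the input bits occur only in the conjuncts that specify the initial tape. Replace the conjunct for cell $i$ by one saying that the cell holds $1$ if $z_i$ is true and $0$ otherwise.

This gives basic formulae $A$ and $B$ of size $n^{O(1)}$ with $S_A=\mathcal L\cap\{0,1\}^n$ and $S_B=\{0,1\}^n\setminus\mathcal L$. By Proposition~\ref{prop:unsat} and (v), $\phi_{A,B}$ has a refutation graph of width and rank $n^{O(1)}$. Theorem~\ref{thm:extract} turns it into a circuit of size $n^{O(1)}$ for $\mathcal L\cap\{0,1\}^n$. Hence (i) holds.
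\end{proof}

\end{document}
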